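# How often does threshold-based event-triggered receding horizon control transmit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the receding horizon controller of Demirel, Ghadimi, Quevedo and Johansson, which minimizes a quadratic cost over $N$ steps and may act only while the state lies outside a box of radius $\varepsilon$. We study its long-run communication rate for disturbance-free stabilizable plants, with a positive definite stage cost and no terminal constraint. If the exponentially unstable modes can be cancelled by one control action, the rate is $O(1/N)$. If all modes are exponentially unstable, the rate is at least of order $1/N$ from every nonzero initial state. Neither bound depends on the threshold. We then show that the upper bound can fail completely when its hypothesis is dropped. For a fifth-order plant with suitable weights, an open set of initial states and every sufficiently long horizon, the controller transmits rarely for $\Theta(N^2)$ steps and then transmits at every step forever. From that point on, each of its optimal plans contains at most three transmissions.

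## I. Introduction

One way to limit the traffic between a controller and an actuator is to put a budget on the number of control actions [1], [2]. Another is to let a triggering rule decide when to communicate. Demirel et al. [3] combined a rule of the second kind with linear-quadratic optimization: the input must be zero while $\|x\|_\infty<\varepsilon$, and the optimizer anticipates this restriction. They reduced the finite-horizon problem to quadratic programs, proposed heuristics, and studied practical stability of the receding horizon implementation. The number of messages, which the scheme is meant to reduce, was evaluated by simulation.

Communication rates have been analyzed for other event-triggered loops. Gleizer and Mazo [4], [5] treat a given linear feedback with a quadratic triggering condition, and [6] treats a stochastic sensor scheduler. In these works the controller does not choose its inputs in order to influence the trigger. In [3] it does, and it may keep the state outside the box on purpose to retain the right to act.

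For receding horizon control without terminal constraints, long horizons give nearly optimal behavior under suitable controllability conditions [7]–[9]. These conditions fail inside the box, where no control is available. Two known failures are close to ours. Müller and Grüne [10, Example 4] give a system whose optimal operation is periodic and whose controller waits forever when the horizon is odd; see also [11]. Oishi et al. [12] show numerically that a receding horizon implementation of $\ell_1$-optimal control can lose sparsity, and they restore it by constraining only the antistable part of the terminal state. To our knowledge, no bound on the communication rate of the controller in [3] has been given.

*Contributions.* We ask how this rate depends on the threshold and on the horizon. For disturbance-free plants, positive definite stage costs and long horizons, we prove the following.

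- (i) If one control action can cancel the exponentially unstable modes, the rate is $O(1/N)$. If, moreover, the plant is unstable and has no eigenvalue on the unit circle, the silences between bursts of messages are longer than the horizon by an explicit factor.
- (ii) If all eigenvalues lie outside the unit circle, the rate is at least of order $1/N$ from every nonzero initial state, however large the threshold is. The constant is sharp for scalar plants.
- (iii) There are a plant, weights and an open set of initial states for which the rate equals one at every sufficiently long horizon, although finitely many messages suffice to regulate the state.

*Outline.* Section II defines the controller and its rate. Sections III and IV give the upper and lower bounds. Section V constructs the plant in (iii). Section VI contains examples, and Section VII concludes. Proofs are in the Appendix.

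*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\rho(A)$ for the spectral radius, and $e_i$ for the unit vectors. The real invariant subspaces of $A$ belonging to the eigenvalues inside, on and outside the unit circle are $E_s$, $E_c$ and $E_u$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

## II. Event-Triggered Receding Horizon Control

Consider the plant
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
with $(A,B)$ stabilizable. A state is *active* if $\|x\|_\infty\ge\varepsilon$, and a time is active if its state is. An input sequence is *admissible* if it vanishes at all inactive times. Given $Q\succ0$, $R\succ0$ and $P\succeq0$, let $V_N(x_0)$ be the minimum of
$$x(N)^\top Px(N)+\sum_{t=0}^{N-1}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big) \tag{2}$$
over admissible inputs. The admissible set is closed and contains zero, and (2) is coercive, so the minimum is attained. We call a minimizer a *plan*, and its active times in $\{0,\dots,N-1\}$ its *transmissions*. Throughout, $q=\lambda_{\min}(Q)$.

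At each active time, the receding horizon controller computes a plan from the current state and transmits its first input. At all other times the input is zero. Our results hold for every way of breaking ties between plans. The upper and lower *communication rates* $\overline\pi_N$ and $\underline\pi_N$ are the limit superior and inferior, as $T\to\infty$, of
$$\frac1T\,\big|\{t<T:\|x(t)\|_\infty\ge\varepsilon\}\big|$$
along the closed loop.

**Lemma 1.** *There is $\Gamma\geq q$ such that $V_N(x)\le\Gamma\|x\|^2$ for every active $x$, every $N$ and every $\varepsilon$. From every active state, some admissible input with at most $n+1$ nonzero values makes the state converge exponentially to the origin.*

**Remark 1.** Dividing states and inputs by $\varepsilon$ turns the problem into the one with threshold $1$. Changing the threshold therefore has the same effect on the rate as rescaling the initial state.

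*Discussion.* By Lemma 1, no plant needs a positive communication rate. A finite-horizon plan, however, only makes the unstable modes small enough for the next $N$ steps. They eventually return and cause new messages. The question is whether the controller disposes of them quickly each time they do.

## III. Upper Bounds on the Communication Rate

**Assumption 1.** $\operatorname{Im}B+E_s+E_c=\mathbb R^n$.

This says that one input can cancel the component of the next state in $E_u$. It holds if $\rho(A)\le1$, as for chains of integrators. It also holds if exactly one eigenvalue, counted with multiplicity, lies outside the unit circle, or if $B$ has rank $n$.

As in [7], [8], the analysis rests on comparing different horizons. Here the comparison is made only at active states.

**Lemma 2.** *Under Assumption 1, for every $\eta>0$ there are $\delta\in(0,1/2)$ and $N_0$ such that*
$$V_N(x)\le V_H(x)+\eta\|x\|^2$$
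*whenever $x$ is active, $N\ge N_0$ and $(1-\delta)N\le H\le N$.*

For a given $\delta$, a *burst* is a maximal group of successive closed-loop transmissions in which neighbors are at most $\delta N$ steps apart.

**Theorem 1.** *Under Assumption 1, there are $\delta,K,N_0>0$, depending only on $(A,B,Q,R,P)$, such that the following holds for all $N\ge N_0$, $\varepsilon$ and $x_0$. The first burst contains at most $K\log(e+\|x_0\|/\varepsilon)$ transmissions, and every later burst contains at most $K$. In particular,*
$$\overline\pi_N\le\frac{K}{\delta N}.$$

Without eigenvalues on the unit circle, the silences can be estimated from the spectrum.

**Theorem 2.** *Suppose that Assumption 1 holds, $E_c=\{0\}$ and $\rho(A)>1$. Let $\gamma$ be the minimum of $\big|\log|\lambda|\big|$ over the nonzero eigenvalues of $A$. For all $\eta,M>0$, all sufficiently large $N$ and all $\|x_0\|\le M\varepsilon$, successive bursts in Theorem 1 are separated by at least*
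$$\Big(1+\frac{\gamma}{\log\rho(A)}-\eta\Big)N\quad\text{steps}.$$

## IV. Lower Bounds on the Communication Rate

The next result does not use Assumption 1.

**Theorem 3.** *Suppose that the eigenvalues of $A$ have smallest modulus $\rho_{\min}>1$, and let $\kappa=\log\rho(A)/\log\rho_{\min}$. For every $\eta>0$ there is $N_0$ such that, for all $N\ge N_0$, $\varepsilon$ and $x_0\ne0$, every transmission is followed by another within $(1+\kappa+\eta)N$ steps. In particular,*
$$\underline\pi_N\ge\frac1{(1+\kappa+\eta)N}.$$

Theorems 1–3 combine as follows.

**Corollary 1.** *If $\rho_{\min}>1$ and $B$ has rank $n$, the rate is $\Theta(1/N)$, uniformly in $\varepsilon$ and $x_0\ne0$. If also all eigenvalues have the same modulus, then for fixed $x_0\neq0$ and $\varepsilon$, successive bursts are $(2+o(1))N$ steps apart.*

**Remark 2.** Theorem 3 can fail when stable modes are present. Take $A=\operatorname{diag}(2,0)$, $B=(1,1)^\top$, $R=1$, $P=Q=\left[\begin{smallmatrix}5&-2\\-2&1\end{smallmatrix}\right]$, $\varepsilon=1$ and $x_0=(z,s)$ with $|z|<0.1$ and $|s|\geq1$. The input $(-2z,0,\dots,0)$ costs $x_0^\top Qx_0+8z^2$, and $8z^2<q$, so no plan has a second transmission. This input also satisfies the first-order condition (5) of the Appendix, so it is the plan. The closed loop reaches the origin at time $2$.

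## V. Permanent Transmission

One might expect that, without Assumption 1, the bursts merely become longer. In fact, a burst may never end.

**Theorem 4.** *There are a controllable plant with five states and two inputs, weights $Q,R,P\succ0$, a nonempty open set $\mathcal U\subset\mathbb R^5$ and constants $c_1,c_2,N_0>0$ with the following property. For every $N\ge N_0$, $\varepsilon>0$ and $x_0\in\varepsilon\,\mathcal U$, there is a time $T\in[c_1N^2,c_2N^2]$ such that:*

- *(i) before $T$, the controller transmits exactly at the times congruent to $0,1,2,3$ modulo $2N+42$;*
- *(ii) from $T$ on, it transmits at every step, with $\|u(t)\|\ge\varepsilon$, although each plan contains at most three transmissions.*

Thus the rate is one, and the average cost stays bounded away from zero as $N\to\infty$. By Lemma 1, the optimal average cost is zero. In contrast to [10], optimal operation is at a steady state, and all long horizons fail.

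The plant consists of two decoupled loops that share the trigger. Its state is $(y,z)\in\mathbb R\times\mathbb R^4$, its input is $(v,w)$, and
$$y^+=\tfrac14(5y+v),\qquad z^+=\lambda S(z+we_1), \tag{3}$$
where $Sz=(z_2,z_3,z_4,z_1)$. The weights are
$$Q=\operatorname{diag}(10^{-4},\,30G^{-1}),\quad R=\operatorname{diag}(1,r),\quad P=\operatorname{diag}(p,\,\mu G^{-1}),$$
$$G=I+\frac{S+S^3}{40\lambda}+\frac{S^2}{2\lambda},\qquad p=\frac{20\,(5/4)^{40}}{1.01},\qquad \mu=\frac{r\lambda^{46}}{800}.$$
We choose $\lambda$ large and then $r$ large. No attempt is made to optimize the constants.

The mechanism is as follows. Holding $y$ at the threshold costs about one unit per step, and each such step lets the controller overwrite one more entry of $z$. At first it overwrites all four entries in each burst. The return of $y$ starts the next burst, and $z_4$ has by then been roughly halved. After $\Theta(N)$ bursts, $z$ is so small that overwriting the fourth entry is no longer worth a unit. The controller then plans to stop after two or three steps. The inputs that are optimal for this plan keep $z$ at the same scale, so it faces the same decision at the next step.

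**Remark 3.** The free terminal state matters. If $E_s=\{0\}$ and $N>n$, the constraint $x(N)=0$ is feasible from every active state by the proof of Lemma 1. With this constraint, the usual shifted-sequence argument [13] lowers the optimal cost by at least $q\varepsilon^2$ per transmission. The closed loop then transmits only finitely often.

## VI. Examples

**Example 1.** Consider $x^+=ax+bu$ with $|a|>1$, $Qb^2\ge Ra^4$, $N\ge2$ and $0<|x_0|<|a|\varepsilon$. From an active state with $|x|<|a|\varepsilon$, the deadbeat input costs less than $Qx^2+Q\varepsilon^2$. Hence no plan has a second transmission, and a transmission gives
$$x^+=\frac{ax}{1+b^2W/R},\qquad W=Q\,\frac{a^{2N-2}-1}{a^2-1}+Pa^{2N-2}.$$
This state is inactive, so the next active state again satisfies $|x|<|a|\varepsilon$. Thus $\log|x(t)|$ stays bounded, and the rate is exactly
$$\frac{\log|a|}{\log(1+b^2W/R)}=\frac1{2N+O(1)}.$$
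It does not depend on $\varepsilon$, and it attains the constant in Theorem 3.

**Example 2.** The second-order plant in [3] has eigenvalues $0.7$ and $1.7$. By Theorems 1 and 2, its rate is $O(1/N)$, and its bursts are at least $1.67N$ steps apart for large $N$. The third-order plant in [3] has eigenvalues of moduli approximately $1.447$, $1.137$ and $1.137$. For large $N$ and $x_0\neq 0$, Theorem 3 shows that no threshold brings its disturbance-free rate below $1/(3.9N)$.

## VII. Conclusion

For fully actuated antistable plants without disturbances, the communication rate of the controller in [3] has order $1/N$, whatever the threshold. The upper bound holds whenever one control action can cancel the exponentially unstable modes, and the lower bound holds for all antistable plants. For a suitable plant and weights, every long horizon instead leads to permanent transmission from an open set of initial states. We have not determined whether this can happen with a single input, for generic plants, or with the Riccati terminal weight.

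## Appendix

By Remark 1, we take $\varepsilon=1$.

**Proof of Lemma 1.** If $B=0$, then $A$ is Schur and the zero input works. Otherwise, stabilizability gives inputs $u(0),\dots,u(n)$, linear in $x$, that steer $x$ into $E_s$ at time $n+1$ if the trigger is ignored.

Choose $e$ with $b=Be\ne0$. Let $s^d+\chi_1s^{d-1}+\dots+\chi_d$ be the monic polynomial of least degree whose value at $A$ annihilates $b$. The inputs $e,\chi_1e,\dots,\chi_de$ lead from the origin through nonzero states at times $1,\dots,d$, and back to the origin at time $d+1$. A generic linear combination of this trajectory and its delays by $1,\dots,n-d$ steps is nonzero at all times $1,\dots,n$ and zero afterwards.

Add $C\|x\|$ times this combination to the first trajectory, with $C$ large. All times $0,\dots,n$ are then active, so the input, extended by zero, is admissible. States and inputs are bounded by $Ce^{-ct}\|x\|$, which proves both claims. ∎

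**Proof of Lemma 2.** Fix an integer $J$, and put $\delta=2^{-J-1}$ and $L_i=2^i\lceil\delta N\rceil$. For large $N$, the windows $[N-2L_i,N-L_i)$, $0\le i<J$, are disjoint subsets of $[1,H)$. Take a plan from $x$ for horizon $H$. By Lemma 1, one window $\mathcal I=[N-2L,N-L)$ satisfies
$$\sum_{t\in \mathcal I}\|x(t)\|^2\le\Delta:=\frac{\Gamma\|x\|^2}{qJ}.$$
If $\mathcal I$ contains an active time, follow the plan up to that time and then use Lemma 1. This gives $V_N(x)\le V_H(x)+\Gamma\Delta$.

Otherwise, let $s$ be the last active time before $\mathcal I$. Write the free motion from $x(s+1)$ as $x_+(t)+x_-(t)$, with $x_+\in E_u$ and $x_-\in E_s\oplus E_c$. It agrees with the plan through the end of $\mathcal I$, where the state is inactive. Hence $\|x_+(t)\|\le Ce^{-cL}$ for $s<t\le N-2L$.

By Assumption 1, a change of size $O(e^{-cL})$ in $u(s)$ cancels $x_+(s+1)$. Make this change and apply zero after time $s$. The new input is admissible. For $s<t\le N$, the new state differs from $x_-(t)$ by at most $CN^ne^{-cL}$. Since $L\ge\delta N$, these errors are exponentially small in $N$. As $\|x\|\geq1$, we obtain
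$$V_N(x)\le V_H(x)+C\sum_{t=N-2L}^{N}\|x_-(t)\|^2+o(1)\|x\|^2. \tag{4}$$

Put $h=\lfloor L/n\rfloor$. The eigenvalues of $A^h$ on $E_s\oplus E_c$ have modulus at most one, so the Cayley–Hamilton theorem gives
$$\|x_-(t)\|^2\le4^n\sum_{j=1}^n\|x_-(t-jh)\|^2\qquad(t-nh>s).$$
Extending a window of length at least $nh$ by $h$ steps therefore multiplies $\sum\|x_-(t)\|^2$ by at most $1+4^n$. At most $2n$ extensions take $\mathcal I$ up to time $N$. Thus the sum in (4) is at most $C\Delta$, with $C$ independent of $J$. Choose $J$ large and then $N_0$ large. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\eta=q^2/(2\Gamma)$, and assume $\delta N\ge1$. Let $t$ and $t+g$ be successive transmissions with $g\le\delta N$, at states $x$ and $x'$. The closed loop agrees with the plan computed at $t$ up to time $t+g$, because both inputs vanish in between. The principle of optimality gives
$$V_N(x)\ge q\|x\|^2+V_{N-g}(x').$$
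In particular, $q\|x'\|^2\le\Gamma\|x\|^2$. Lemma 2 now yields
$$V_N(x')\le V_N(x)-\frac q2\|x\|^2\le\Big(1-\frac q{2\Gamma}\Big)V_N(x).$$
Since $V_N\ge q$ at active states, a burst that starts at $x$ contains at most $1+(2\Gamma/q)\log(\Gamma\|x\|^2/q)$ transmissions. A burst that starts at a positive time is preceded by an inactive state, so it starts with $\|x\|\le\sqrt n\|A\|$. Successive bursts are more than $\delta N$ steps apart, which gives the rate. ∎

**Proof of Theorem 2.** By the previous proof, the states at all transmissions are bounded in terms of $M$. Let time $0$ be the last time of a burst, and write $x(1)=x_s+x_u\in E_s\oplus E_u$. The plan is inactive at times $1,\dots,\lfloor\delta N\rfloor$, so $\|x_u\|\le Ce^{-c\delta N}$.

Let $u'$ be the input that changes $u(0)$ by $O(\|x_u\|)$ so as to cancel $x_u$, and is zero afterwards. Its trajectory is exponentially close to the plan up to time $\delta N/2$, and exponentially small later. Its total cost thus exceeds the cost of the plan on $[0,\delta N/2]$ by at most $o(1)$. A second transmission would add at least $q$ to the cost of the plan, so for large $N$ there is none.

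Put $Z=\|A^{N-2}x_u\|$. Expanding the costs of the plan and of $u'$, and using optimality, we get
$$qZ^2\le C\|x_u\|+C\sum_{j=0}^{N-1}\|A^jx_s\|\,\|A^jx_u\|.$$
For $0<\gamma'<\gamma$ and $j<N$, we have $\|A^jx_s\|\le Ce^{-\gamma'j}$ and $\|A^jx_u\|\le Ce^{-\gamma'(N-j)}Z$. Hence $Z\le CNe^{-\gamma'N}$. For $\rho'>\rho(A)$ and $j\ge N-2$, it follows that
$$\|A^jx(1)\|\le Ce^{-\gamma'j}+CNe^{-\gamma'N}(\rho')^{j-N}.$$
This is less than one as long as $j\le(1+\gamma'/\log\rho'-o(1))N$. Take $\gamma'$ close to $\gamma$ and $\rho'$ close to $\rho(A)$. ∎

**Proof of Theorem 3.** Since $x_0\ne0$, a first transmission occurs. Consider any transmission, at time $0$ and state $x$, and suppose that none occurs at times $1,\dots,N-1$. The plan is then $(u,0,\dots,0)$. Every input of this form is admissible, so $u$ satisfies the unconstrained first-order condition
$$Ru=-B^\top Wx(1),\qquad W=\sum_{j=0}^{N-2}(A^j)^\top QA^j+(A^{N-1})^\top PA^{N-1}. \tag{5}$$
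Thus $Ax=x(1)+BR^{-1}B^\top Wx(1)$.

Fix $1<r_1<\rho_{\min}$ and $r_2>\rho(A)$. We have $\|W^{1/2}\|\le Cr_2^N$. Since $A^{-1}$ is Schur, we also have $\|x(1)\|+\|W^{1/2}x(1)\|\le C\|A^Nx(1)\|$. Therefore
$$c\le\|Ax\|\le Cr_2^N\|A^Nx(1)\|,\qquad\text{and so}\qquad\|A^{N+j}x(1)\|\ge c\,r_1^jr_2^{-N}.$$
The last quantity exceeds $\sqrt n$ once $j\ge N\log r_2/\log r_1+C$, so the state becomes active by then. Take $r_1$ close to $\rho_{\min}$ and $r_2$ close to $\rho(A)$. ∎

It remains to analyze the plant (3). Parameters are chosen in the order $\lambda$, $r$, $N$, each sufficiently large. Below, $O(\cdot)$ hides absolute constants, $O_\lambda(\cdot)$ hides constants that depend only on $\lambda$, and $o(1)$ refers to $N\to\infty$. Define
$$D=\operatorname{diag}(1,\lambda^2,\lambda^4,\lambda^6),\qquad\omega^2=30\sum_{t=4}^{N-1}\lambda^{2t}+\mu\lambda^{2N},\qquad\zeta=\omega z.$$

An input $w$ supported on times $0,\dots,k-1$, with $k\le4$, can be written as $w(t)=\lambda^t(f_{t+1}-z_{t+1})$. Here $f\in\mathbb R^4$ satisfies $f_i=z_i$ for $i>k$. Then
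$$z(t)=\lambda^tS^t(f_1,\dots,f_t,z_{t+1},\dots,z_4)\quad(t\le4),$$
and $z(t)=\lambda^tS^tf$ for $t\ge4$. Since $S$ is orthogonal and commutes with $G$, the cost of the $z$-loop is
$$\omega^2f^\top G^{-1}f+r(f-z)^\top D(f-z)+g(f,z). \tag{6}$$
The quadratic form $g\ge0$ is the state cost at times $0,\dots,3$, and does not depend on $r$ or $N$.

**Lemma 3.** *There is $\sigma_0\in(0,1)$, independent of $N$, such that the following holds when $1\le y\le1.02$ and $\|z\|\le\sigma_0$. Every plan transmits exactly at times $0,\dots,k-1$ for some $k\in\{1,2,3,4\}$, and:*

- *(a) $\zeta_i^2\le4.1-k$ for all $i>k$;*
- *(b) $|\zeta_k|\ge0.9$ if $k\ge3$, or if $k=2$ and $y=1$;*
- *(c) $y(1)=1$ if $k\ge2$, whereas $y(1)=20y/(16+W_y)$ if $k=1$, where $W_y$ is the first diagonal entry of $W$ in (5);*
- *(d) $f$ minimizes (6) subject to $f_i=z_i$ for $i>k$.*

*Proof.* Let $E_j$ be the minimum of $\varphi^\top G^{-1}\varphi$ subject to $\varphi_i=\zeta_i$ for $i>j$. With subscripts denoting blocks,
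$$E_j=\zeta_{>j}^\top(G_{>j,>j})^{-1}\zeta_{>j},\qquad\text{attained at}\quad\varphi_{\le j}=G_{\le j,>j}(G_{>j,>j})^{-1}\zeta_{>j}. \tag{7}$$
Thus $E_4=0$ and $E_j=(1+O(1/\lambda))\sum_{i>j}\zeta_i^2$. Since $G$ has unit diagonal, $E_j\ge\zeta_i^2$ for $i>j$. For small $\sigma_0$, the minimum of (6) with $j$ free entries lies in $[E_j,E_j+0.01]$.

Put $Y=5y^2+19$. For $j\in\{2,3,4\}$, consider holding the first state at $1$ during times $1,\dots,j-1$ and then setting it to zero. The input cost is $Y+j+20(y-1)^2$, so the $y$-loop costs at most $Y+j+0.01$. Hence
$$V_N\le Y+j+E_j+0.02. \tag{8}$$
This also holds for $j=1$ when $y=1$. In particular, $V_N<30$. Since $30z^\top G^{-1}z\ge30\|z\|_\infty^2$, a plan keeps $\|z(t)\|_\infty<1$ for $t<N$. Its transmissions are therefore the times with $|y(t)|\ge1$.

Let $y_0=y,y_1,\dots,y_{k-1}$ be the values at these times, let $g_i$ be the successive gaps, and put $\theta_i=(4/5)^{g_i-1}$. The input $v$ that leads from $y_{i-1}$ to $y_i$ has square
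$$(5y_{i-1}-4\theta_iy_i)^2=5(y_{i-1}^2-y_i^2)+20(y_{i-1}-\theta_iy_i)^2+(5-4\theta_i^2)y_i^2. \tag{9}$$
The last input and the terminal penalty together cost at least
$$\min_s\big[(4s-5y_{k-1})^2+ps^2\big]=\frac{25p}{16+p}\,y_{k-1}^2\ge24.997\,y_{k-1}^2.$$
Summing shows that the $y$-loop costs at least
$$Y+0.997+\sum_{i=1}^{k-1}(5-4\theta_i^2). \tag{10}$$
The summand is $1$ for a gap of one, $2.44$ for a gap of two, and more than $3.36$ for a longer gap. Comparison with (8) for $j=4$ leaves only the transmission sets $\{0,\dots,k-1\}$ with $k\le4$, and $\{0,2\}$. The last is not optimal. Indeed, holding $y$ at $1$ at times $1$ and $2$, with the same $w$, lowers the $y$-cost from at least $Y+3.43$ to at most $Y+3.01$.

By (8) and (10), we have $k+E_k\le j+E_j+0.1$ for each $j$ allowed in (8). Taking $j=4$ gives (a). Taking $j=k-1$ gives $E_{k-1}-E_k\ge0.9$. Together with (a), this implies $\zeta_k^2\ge0.9-O(1/\lambda)$, which gives (b).

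Every input that vanishes from time $k$ on and keeps $|y(t)|\ge1$ for $t<k$ is admissible. The plan thus optimizes the two loops separately over this class, which proves (d). For $k=1$, statement (c) follows by minimizing $(4s-5y)^2+W_ys^2$.

For $k\ge2$, minimize over the last input and use (9). Up to a constant, the $y$-cost becomes
$$\sum_{i=1}^{k-1}\big[20(y_{i-1}-y_i)^2+1.0001\,y_i^2\big]+\beta y_{k-1}^2,\qquad\beta>0.$$
Subject to $|y_i|\ge1$, all terms are minimized simultaneously at $y_1=\dots=y_{k-1}=1$, and only there. For the first term, this uses $0<20y/21.0001<1$. ∎

**Proof of Theorem 4.** Put $\tau=2N+42$ and $\sigma=\sigma_0/(400\lambda^4)$, and define
$$\mathcal U=(1,1.02)\times(\sigma,2\sigma)^4,\qquad\mathcal K=\{z:0<z_i\le80\lambda z_4\text{ for all }i\}.$$

*Step 1: one cycle.* Suppose that at time $0$ we have $y\in[1,1.02]$, $z\in\mathcal K$ and $z_4\le2\sigma$, and that the plan has $k=4$. We show by induction that the plan at time $j=0,1,2,3$ has $k=4-j$, and that the closed loop satisfies
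$$z(j+1)=\lambda^{j+1}S^{j+1}(F_1,\dots,F_{j+1},z_{j+2},\dots,z_4),\qquad F_i=O_\lambda(r/\omega^2)\|z\|.$$

Let $j\ge1$. By the induction hypothesis and (c), we have $y(j)=1$ and $\|z(j)\|\le\sigma_0$. The last $j$ entries of $\zeta(j)$ are $o(1)$. Entry $4-j$ equals $\lambda^j\zeta_4(0)\ge0.9\lambda$. Hence (a) and (b) force $k=4-j$.

For every $j\geq0$, undo the shift $S^j$ in (6) and divide by $\lambda^{2j}$. By (d), $F_{j+1}$ is entry $j+1$ of the minimizer of
$$\omega^2f^\top G^{-1}f+r\lambda^{-2j}\sum_{i>j}D_{ii}(f_i-z_i)^2+g_j(f,z)$$
subject to $f_i=F_i$ for $i\le j$. The quadratic form $g_j$ depends only on $\lambda$.

Write $G=LL^\top$ with $L$ lower triangular with positive diagonal, and put $f=L\xi$. The first term becomes $\omega^2\|\xi\|^2$, and the constraints fix $\xi_1,\dots,\xi_j$. Stationarity in the remaining entries gives $\|f\|=O_\lambda(r/\omega^2)\|z\|$, which completes the induction. Stationarity in $\xi_{j+1}$ then gives
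$$\frac{\omega^2}{r}\,\xi_{j+1}=(D^{-1}L^\top Dz)_{j+1}+O_\lambda\Big(\frac1r+\frac r{\omega^2}\Big)\|z\|.$$
Later steps keep this entry fixed. Therefore
$$\frac{\omega^2}{r}F=LD^{-1}L^\top Dz+O_\lambda\Big(\frac1r+\frac r{\omega^2}\Big)\|z\|. \tag{11}$$

We have $L=I+O(1/\lambda)$ and
$$Le_1=Ge_1=\Big(1,\frac1{40\lambda},\frac1{2\lambda},\frac1{40\lambda}\Big).$$
For $z\in\mathcal K$, the first entry of $D^{-1}L^\top Dz$ is $(1+O(1/\lambda))\lambda^5z_4/40$, and the others are $O(\lambda^3)z_4$. So the right side of (11) equals $(\lambda^5z_4/40)\,Ge_1$, with an entrywise relative error as small as we wish. Also, $\lambda^\tau r/\omega^2$ is as close as we wish to $800/\lambda^4$. It follows that
$$z':=\lambda^\tau S^\tau F=z_4\,S^\tau\big(20\lambda,\tfrac12,10,\tfrac12\big)$$
up to an entrywise relative error of $1\%$. Since $\tau$ is even, $S^\tau$ is $I$ or $S^2$. In both cases,
$$z'\in\mathcal K,\qquad0.4z_4\le z_4'\le0.6z_4,\qquad z_3'\ge10z_4'. \tag{12}$$

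By (c), the free motion of the first state from time $4$ is $y(t)=20(5/4)^{t-4}/(16+W_y)$. As $N\to\infty$,
$$y(\tau)\to\frac{1.01\,p}{p+\frac{16}9\cdot10^{-4}}\in(1,1.02).$$
Thus $y(t)<1$ for $4\le t<\tau$. On the same interval, $\|z(t)\|_\infty\le\|z'\|_\infty<1$. The next transmission therefore occurs at time $\tau$, with $y(\tau)\in(1,1.02)$ and $z(\tau)=z'$.

*Step 2: the transient.* Let $x_0\in\mathcal U$. By (a), the choice $k=4$ is forced while $\zeta_4\ge2$, as is the case initially. By (b), it is impossible once $\zeta_4<0.9$. Step 1 applies repeatedly until the first multiple $T$ of $\tau$ at which $k\ne4$. Since $\log\omega=\Theta(N)$, (12) shows that this takes $\Theta(N)$ cycles. This proves (i) and $T=\Theta(N^2)$.

At time $T$, (a), (b) and (12) give
$$0.36\le\zeta_4<2,\qquad\zeta_3\ge3.6,\qquad0<\zeta_i\le160\lambda.$$
By (a), the plan at time $T$ has $k=3$.

*Step 3: an invariant set.* Suppose that $\zeta$ is bounded independently of $N$. By (d) and stationarity in (6), $\omega f$ differs by $o(1)$ from the minimizer in (7). Hence $\zeta^+=(\lambda\zeta_2,\lambda\zeta_3,\lambda\zeta_4,\phi)$, where
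$$\phi=\begin{cases}\frac1{40}\zeta_4+o(1),&k=3,\\[3pt]\big(\frac12+O(\frac1\lambda)\big)\zeta_3+\big(\frac1{40}+O(\frac1\lambda)\big)\zeta_4+o(1),&k=2.\end{cases} \tag{13}$$
With $b=10^{-4}$, let $\mathcal Z$ be the set of $\zeta$ satisfying
$$0<\zeta_1\le160\lambda^3,\qquad2\le\zeta_2\le160\lambda^2,\qquad b\le\zeta_3\le2\lambda,$$
$$\max\{b,\zeta_3/50\}\le\lambda\zeta_4,\qquad\zeta_4\le0.8.$$
By Step 2, (c) and (13), we have $y(T+1)=1$ and $\zeta(T+1)\in\mathcal Z$.

Now suppose that $y=1$ and $\zeta\in\mathcal Z$. Lemma 3 applies because $z=\zeta/\omega=o(1)$. The bound $\zeta_2\ge2$ excludes $k=1$, and $\zeta_4\le0.8$ excludes $k=4$. In particular, $y^+=1$. Since $\zeta_4\ge b/\lambda$, the $o(1)$ terms in (13) are negligible compared with $\zeta_4$. There are two cases.

- If $k=3$, then $\zeta_3\ge0.9$ by (b). We get $\zeta_4/50\le\phi\le0.8$ and $\lambda\phi\ge\zeta_3/2500>b$.
- If $k=2$, then $\zeta_3<1.45$ by (a). We get $0.4\zeta_3+\zeta_4/50\le\phi\le0.8$ and $\lambda\phi\ge0.4\lambda b>b$.

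In both cases, $\lambda\zeta_4^+\ge\max\{b,\zeta_3^+/50\}$ and $\zeta_4^+\le0.8$. The other conditions defining $\mathcal Z$ follow from $\zeta_i^+=\lambda\zeta_{i+1}$ for $i\le3$, provided $\lambda b\ge2$. Thus $\zeta^+\in\mathcal Z$.

Consequently, $y(t)=1$ for all $t>T$. From time $T$ on, every plan has two or three transmissions, and $|v(t)|=|4-5y(t)|\ge1$. This proves (ii). ∎
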